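\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{palatino}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}

\title{H\"older-type inequalities for functions of graph-dependent random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X_v$, $v\in V$, be random variables with dependency graph $G$, let $V_1,\ldots,V_m$ be a partition of $V$ into independent sets, and let $Y_i\geq 0$ be a function of the variables in $V_i$. We characterise, by an entropy condition on random orderings of $V$, the weights for which
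\[ \E\left[\prod_{i=1}^m Y_i\right]\leq \prod_{i=1}^m\left\{\E\left[Y_i^{1/w_i}\right]\right\}^{w_i} \]
always holds. The inequality of Pelekis, Ramon and Wang and the inequality of Finner are both special cases. We deduce that Finner's inequality holds for functions of independent sets of $G$ once its exponents are multiplied by $\Delta+1$, if $G$ has maximum degree $\Delta$, or by $(d+1)^{d+1}/d^d$, if $G$ is $d$-degenerate. Over these classes of graphs the first factor is optimal and the second is optimal up to an additive constant. For strong dependency graphs we also treat functions of arbitrary vertex sets. There the treewidth plus one is a valid factor, and for disjoint sets the best exponent lies between the Hadwiger number $h$ and $O(h\sqrt{\ln (h+1)})$.
\end{abstract}

\noindent\emph{Keywords}: dependency graph; Finner's inequality; fractional chromatic number; relative entropy; degeneracy; graph minors

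\section{Introduction}\label{intro}

Pelekis, Ramon and Wang \cite{PRW} proved a H\"older-type inequality for a product that has one factor at each vertex of a dependency graph. The aim of this article is to let each factor depend on many vertices, under the same hypothesis on the random variables, and to determine which exponents are then possible. We first fix the terminology.

Let $G=(V,E)$ be a finite simple graph. We write $N(v)$ for the set of neighbours of $v$, and $N[v]=N(v)\cup\{v\}$. Two vertex sets \emph{touch} if they intersect or are joined by an edge. The \emph{fractional chromatic number} $\chi^*(G)$ is the least $p$ such that some random independent set contains each vertex with probability at least $1/p$. It equals $\min_b\chi_b(G)/b$, where $\chi_b$ is the $b$-fold chromatic number.

The graph is $d$-\emph{degenerate} if $V$ can be ordered so that each vertex has at most $d$ earlier neighbours. It is \emph{chordal} if $V$ can be ordered so that the earlier neighbours of each vertex form a clique. The \emph{treewidth} $\mathrm{tw}(G)$ is the least $t$ such that $G$ can be made chordal, with cliques of size at most $t+1$, by adding edges. The \emph{Hadwiger number} $h(G)$ is the largest number of disjoint, connected, pairwise touching vertex sets. We call $G$ an \emph{incomparability graph} if its edges are the incomparable pairs of a partial order on $V$.

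A \emph{hypergraph} $\cH=(V,\cE)$ consists of a family $\cE$ of non-empty subsets of $V$. A \emph{fractional matching} is a function $\phi:\cE\to(0,1]$ with $\sum_{e\ni v}\phi(e)\leq 1$ for every $v$.

Random variables $X_v$ may take values in any measurable spaces, and $X_S=(X_v)_{v\in S}$. For $Y\geq 0$ we write $\|Y\|_p=\{\E[Y^p]\}^{1/p}$. Entropy and mutual information, in natural logarithms, are denoted by $H(\cdot)$ and $I(\cdot\,;\cdot)$.

\begin{definition}[dependency graphs]\label{dep}
The graph $G$ is a \emph{dependency graph} for $\{X_v\}_{v\in V}$ if every $X_v$ is independent of $X_{V\setminus N[v]}$. It is a \emph{strong} dependency graph if $X_A$ and $X_B$ are independent whenever $A$ and $B$ do not touch.
\end{definition}

The first notion is the one used in \cite{PRW}. It implies that the variables indexed by an independent set are mutually independent.

\begin{definition}[$(G,\cH)$-correlated random variables]
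Non-negative random variables $\{Y_e\}_{e\in\cE}$ are $(G,\cH)$-\emph{correlated} if $Y_e=f_e(X_e)$, where the $f_e$ are measurable and $G$ is a dependency graph for $\{X_v\}_{v\in V}$. They are \emph{strongly} $(G,\cH)$-correlated if the dependency graph is strong.
\end{definition}

When $G$ has no edges these are the hypergraph-correlated variables of \cite{PRW}. When $\cE$ consists of the singletons they are the graph-dependent ones. Section \ref{results} presents the results, Sections \ref{proofmain} and \ref{proofappl} prove them, and Section \ref{remarks} records what is left open.

\section{Results}\label{results}
\subsection{H\"older-type inequalities}

The two extreme cases just mentioned are covered by the following theorems.

\begin{theorem}[Finner \cite{Finner}]\label{finner}
Let $\{X_v\}_{v\in V}$ be independent, let $Y_e=f_e(X_e)\geq0$ for $e\in\cE$, and let $\phi$ be a fractional matching of $\cH$. Then $\E[\prod_e Y_e]\leq\prod_e\|Y_e\|_{1/\phi(e)}$.
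\end{theorem}

\begin{theorem}[Pelekis, Ramon and Wang \cite{PRW}]\label{prw}
If $G$ is a dependency graph for the non-negative random variables $\{Y_v\}_{v\in V}$, then $\E[\prod_v Y_v]\leq\prod_v\|Y_v\|_{\chi^*(G)}$.
\end{theorem}

Theorem \ref{prw} is proved by averaging over independent sets, as in Janson \cite{Janson}. The same argument allows the exponent $1/w_v$ at $v$ whenever $w$ lies in the convex hull of the independent sets; a general entropic form of this fact is given by Wang and Gohari \cite[Theorem 3]{WG}. Theorem \ref{finner} has a version for quantum networks with bipartite sources \cite{Renou}. The tail bounds associated with it \cite{Gavinsky} have been studied under negative dependence \cite{Duppala} and limited independence \cite{Saks}.

For $(G,\cH)$-correlated variables one can apply Theorem \ref{prw} to the graph on $\cE$ that joins touching edges. This gives nothing beyond H\"older's inequality when all edges touch, however sparse $G$ may be. Our main result finds the correct exponents.

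Fix a partition of $V$ into independent sets $V_1,\ldots,V_m$, called \emph{blocks}. A vector $w\in(0,1]^m$ is \emph{admissible} if
\begin{equation}\label{holder}
\E\left[\prod_{i=1}^m Y_i\right]\leq\prod_{i=1}^m\|Y_i\|_{1/w_i}
\end{equation}
for every family $\{X_v\}_{v\in V}$ with dependency graph $G$ and all $Y_i=f_i(X_{V_i})\geq 0$. Given a linear ordering of $V$, let $P_v$ be the set of vertices that precede $v$. Call $v$ \emph{free} if $P_v$ contains no neighbour of $v$.

\begin{theorem}\label{main}
The vector $w$ is admissible if and only if there is a random ordering of $V$ such that, for every $i$,
\begin{itemize}
\item[(a)] each vertex of $V_i$ is free with probability at least $w_i$, and
\item[(b)] each random vector $Z=(Z_v)_{v\in V_i}$ with finitely many values satisfies
\[ \E\left[\sum_{v\in V_i,\ v\text{ free}} I(Z_v;Z_{P_v\cap V_i})\right]\geq w_i\left(\sum_{v\in V_i}H(Z_v)-H(Z)\right), \]
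where the expectation is over the ordering.
\end{itemize}
If the order induced on each block is non-random, then (a) implies (b). If $w$ is not admissible, then \eqref{holder} fails for some indicator variables $Y_i$.
\end{theorem}

Suppose that the blocks are single vertices, so that (b) is void. The free vertices form an independent set, and any independent set becomes free when it is listed first. Thus Theorem \ref{main} contains Theorem \ref{prw} and its weighted version, and shows that their exponents cannot be lowered on any graph. We will see next that it also contains Theorem \ref{finner}.

\subsection{Applications}

We look for factors $\kappa$ such that, for every fractional matching $\phi$ of $\cH$,
\begin{equation}\label{kappa}
\E\left[\prod_{e\in\cE}Y_e\right]\leq\prod_{e\in\cE}\|Y_e\|_{\kappa/\phi(e)}.
\end{equation}

\subsubsection{Dependency graphs}

For $d\geq1$ put $\gamma_d=(d+1)^{d+1}/d^d$. Then $\mathrm{e}d<\gamma_d<\mathrm{e}(d+1)$, where $\mathrm e=2.718\ldots$

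\begin{theorem}\label{weak}
Let $\{Y_e\}_{e\in\cE}$ be $(G,\cH)$-correlated, and suppose that every edge of $\cH$ is an independent set of $G$. Then \eqref{kappa} holds with
\begin{itemize}
\item[(i)] $\kappa=\chi^*(G)$, if $G$ is an incomparability graph;
\item[(ii)] $\kappa=\Delta+1$, if $G$ has maximum degree $\Delta$;
\item[(iii)] $\kappa=\gamma_d$, if $G$ is $d$-degenerate, $d\geq 1$.
\end{itemize}
\end{theorem}

None of these factors depends on the number or the sizes of the edges of $\cH$. For edgeless $G$, both (i) and (ii) are Finner's inequality.

To compare with Theorem \ref{prw}, properly colour a long path with $m$ colours so that any two colour classes touch, and let $Y_i$ be a function of the $i$-th class. Theorem \ref{prw} gives the exponent $m$. A path is an incomparability graph, so (i) with $\phi\equiv1$ gives the exponent $2$.

In general the factor $\chi^*(G)$ is not enough, and (ii) is attained even by bipartite graphs.

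\begin{example}\label{crown}
Let $m\geq2$, let $\xi_0,\ldots,\xi_m$ be independent fair signs, and put $X_{u_i}=\xi_i$ and $X_{v_i}=\xi_0\xi_i$ for $1\leq i\leq m$. The bipartite graph with edges $u_iv_j$, $i\neq j$, is a dependency graph of degree $\Delta=m-1$, in which the pairs $\{u_i,v_i\}$ are disjoint independent sets. The events $\{X_{u_i}=X_{v_i}\}$ all coincide and have probability $1/2$. For their indicators, \eqref{kappa} with $\phi\equiv 1$ requires $\kappa\geq m=\Delta+1$.
\end{example}

A $d$-degenerate graph has $\chi^*\leq d+1$, so one might suspect that the constant $\mathrm e$ in (iii) is an artefact of the proof. It is not.

\begin{theorem}\label{lower}
Let $d\geq1$ and $1\leq p<\gamma_d$. There is a $(d+1)$-degenerate graph, partitioned into independent blocks, for which $(1/p,\ldots,1/p)$ is not admissible. Hence the best factor in Theorem \ref{weak}(iii) is $\mathrm{e}d+O(1)$.
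\end{theorem}

\subsubsection{Strong dependency graphs}

The variables of Example \ref{crown} also have the perfect matching $\{u_iv_i\}_i$ as a dependency graph. So Theorem \ref{weak} is false without the assumption that the edges of $\cH$ are independent. For strong dependency graphs, arbitrary edges can be handled.

\begin{theorem}\label{chordal}
Let $G$ be chordal and let $w:\cE\to(0,1]$. The inequality $\E[\prod_eY_e]\leq\prod_e\|Y_e\|_{1/w(e)}$ holds for all strongly $(G,\cH)$-correlated variables if and only if
\begin{equation}\label{clique}
\sum_{e:\,e\cap Q\neq\emptyset}w(e)\leq1\quad\text{for every clique $Q$ of $G$.}
\end{equation}
Consequently, for all $G$ and $\cH$, strongly $(G,\cH)$-correlated variables satisfy \eqref{kappa} with $\kappa=\mathrm{tw}(G)+1$. For a class of graphs of unbounded treewidth, no single $\kappa$ works for all hypergraphs.
\end{theorem}

If the edges of $\cH$ are disjoint, then a different parameter takes over. Let $p(G)$ be the infimum of those $p\geq1$ for which $\E[\prod_eY_e]\leq\prod_e\|Y_e\|_p$ whenever $\cH$ has disjoint edges and the $Y_e$ are strongly $(G,\cH)$-correlated.

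\begin{theorem}\label{minor}
There is an absolute constant $C$ such that every graph $G$ satisfies
\[ h(G)\leq p(G)\leq C\,h(G)\sqrt{\ln(h(G)+1)}. \]
If $G$ is planar, then $p(G)\leq\gamma_5<15$.
\end{theorem}

\subsubsection{Concentration and correlation bounds}

\begin{proposition}\label{tail}
Let $\{Y_e\}_{e\in\cE}$ and $\kappa$ be as in Theorem \ref{weak} or Theorem \ref{chordal}, and let $\phi$ be a fractional matching. Then
\[ \Prob\left[\sum_eY_e=0\right]\leq\prod_e\Prob[Y_e=0]^{\phi(e)/\kappa}. \]
Suppose also that $Y_e\leq1$ for all $e$. Put $\Phi=\sum_e\phi(e)$ and $q=\Phi^{-1}\sum_e\phi(e)\E[Y_e]$. Then, for $\varepsilon>0$,
\[ \Prob\left[\sum_e\phi(e)Y_e\geq\Phi(q+\varepsilon)\right]\leq\exp\left(-\frac{2\Phi\varepsilon^2}{\kappa}\right). \]
\end{proposition}

For instance, take $m$ functions of an $\ell$-dependent sequence, with values in $[0,1]$, and suppose that each term of the sequence is read by at most $k$ of them. The graph joining indices at distance at most $\ell$ is a strong dependency graph of treewidth at most $\ell$. So the sum exceeds its mean by $\varepsilon m$ with probability at most $\exp(-2\varepsilon^2m/(k(\ell+1)))$. The case $\ell=0$ is due to Gavinsky et al.\ \cite{Gavinsky}.

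\section{Proofs - admissible weights}\label{proofmain}

This section proves Theorem \ref{main}. Replacing $Y_i$ by $Y_i^{w_i}$, we may write \eqref{holder} as
\begin{equation}\label{power}
\E\left[\prod_iY_i^{w_i}\right]\leq\prod_i\{\E[Y_i]\}^{w_i}.
\end{equation}

\begin{lemma}\label{finite}
Fix a graph, one of the two notions in Definition \ref{dep}, and the vertex sets on which the $Y_i$ depend. If \eqref{power} holds whenever the $X_v$ take finitely many values, then it holds in general.
\end{lemma}
\begin{proof}
By monotone convergence we may assume that the $Y_i$ are bounded. Each $Y_i$ is measurable with respect to countably many events $\{X_v\in A\}$, with $v$ in its vertex set. For each $v$, enumerate all the events that arise at $v$, and let $X_v^{(k)}$ record which of the first $k$ occur. These variables inherit the dependency graph. Condition $Y_i$ on the $X_v^{(k)}$ in its vertex set. The resulting variables satisfy \eqref{power}, and they converge boundedly to the $Y_i$ by the martingale convergence theorem.
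\end{proof}

\subsection{Sufficiency}

We use the known duality between H\"older-type inequalities and subadditivity of relative entropy (see \cite{CC}). The chain rule along a random ordering goes back to Radhakrishnan \cite{Radhakrishnan}, and free vertices appear in the probabilistic proof of the Caro--Wei bound (see \cite{AS}).

Assume (a) and (b), and let the $X_v$ take finitely many values. Let $\mu$ be their joint law and let $c$ be the left side of \eqref{power}, which we may assume is positive. Let $Z$ have the law $c^{-1}\mu\prod_if_i^{w_i}$. Write $D(S)$ for the relative entropy of the law of $Z_S$ with respect to that of $X_S$. Jensen's inequality gives $\E[\ln f_i(Z_{V_i})]\leq\ln\E[Y_i]+D(V_i)$, and therefore
\[ \ln c=\sum_iw_i\E[\ln f_i(Z_{V_i})]-D(V)\leq\sum_iw_i\ln\E[Y_i]+\sum_iw_iD(V_i)-D(V). \]
It remains to show that $\sum_iw_iD(V_i)\leq D(V)$.

For any ordering, $D(V)$ is the sum of the non-negative increments $D(P_v\cup\{v\})-D(P_v)$. If $v\in V_i$ is free, then $X_v$ is independent of $X_{P_v}$, so its increment equals
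\[ D(\{v\})+I(Z_v;Z_{P_v})\geq D(\{v\})+I(Z_v;Z_{P_v\cap V_i}). \]
Discard the other increments and average over the ordering. By (a) and (b),
\[ D(V)\geq\sum_iw_i\left(\sum_{v\in V_i}D(\{v\})+\sum_{v\in V_i}H(Z_v)-H(Z_{V_i})\right)=\sum_iw_iD(V_i). \]
The equality holds because the variables $X_v$, $v\in V_i$, are mutually independent. Hence $w$ is admissible.

Now suppose that the order on $V_i$ is non-random. Then so are the non-negative numbers $I(Z_v;Z_{P_v\cap V_i})$, $v\in V_i$, and by the chain rule their sum is $\sum_{v\in V_i}H(Z_v)-H(Z_{V_i})$. Thus (a) implies (b).

\subsection{Necessity}

Assume that no random ordering satisfies (a) and (b), and put $n=|V|$. We first find an entropic obstruction and then turn it into a counterexample.

A \emph{test} consists of finite sets $\Omega_v$, strictly positive probability measures $\mu_v$ on them, and a random element $Z$ of $\prod_v\Omega_v$ such that $Z_{V_1},\ldots,Z_{V_m}$ are independent. In this subsection $D(S)$ is the relative entropy of the law of $Z_S$ with respect to $\bigotimes_{v\in S}\mu_v$. For $v\in V_i$ and $P\not\ni v$, set
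\[ \delta(v,P)=D(P\cup\{v\})-D(P)=D(\{v\})+I(Z_v;Z_{P\cap V_i})\geq0. \]
Let $M(S)$ be the maximum of $\sum_{v\text{ free}}\delta(v,P_v)$ over all orderings of the induced graph $G[S]$. For $v\in S$ write $S_v=S\setminus N[v]$. Listing $S_v$ optimally, then $v$, and then the rest of $S$, we see that
\begin{equation}\label{recursion}
M(S)\geq M(S_v)+\delta(v,S_v).
\end{equation}

\begin{lemma}\label{separation}
Some test satisfies $M(V)<\sum_iw_iD(V_i)$.
\end{lemma}
\begin{proof}
Associate with each test the vector $\theta$, indexed by the orderings of $V$, with entries
\[ \sum_{v\text{ free}}\delta(v,P_v)-\sum_iw_iD(V_i). \]
Suppose that the convex hull of these vectors misses the open negative orthant. A separating hyperplane then gives a probability distribution $\pi$ on orderings with $\langle\pi,\theta\rangle\geq0$ for every test.

Take $Z_v$ constant, $\mu_v$ uniform on two points, and all other $\Omega_u$ singletons. This shows that $\pi$ satisfies (a). Next take any $Z_{V_i}$, let $\mu_v$ be the law of $Z_v$ on its support for $v\in V_i$, and let all other $\Omega_u$ be singletons. This shows that $\pi$ satisfies (b), contrary to our assumption.

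So some convex combination of the vectors $\theta$ has only negative entries, and we may take its coefficients to be rational. The independent product of two tests is a test whose vector is the sum of their vectors. Clearing denominators, we obtain a single test whose entries are all negative.
\end{proof}

Fix such a test, and fix $\varepsilon>0$ with
\begin{equation}\label{gap}
M(V)+3n\varepsilon<\sum_iw_iD(V_i).
\end{equation}
Let $k$ be a positive integer. We work on $\prod_v\Omega_v^k$, and all integrals are with respect to $\lambda=\bigotimes_v\mu_v^{\otimes k}$. Let $g_S$ be the density of $k$ independent copies of $Z_S$, regarded as a function on the whole space. Define
\[ T_S=\{|\ln g_R-kD(R)|\leq k\varepsilon\ \text{ for all }R\subseteq S\},\qquad \psi_S=g_S\mathbf 1_{T_S}. \]
Both depend only on the coordinates in $S$. We have $\int\psi_S\leq1$, and the law of large numbers gives $\int\psi_V\to1$ as $k\to\infty$.

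Let $E_W$ be the operator that integrates out the coordinates in $W$, so that $E_WE_{W'}=E_{W\cup W'}$ and $E_Wg_S=g_{S\setminus W}$. For $v\in S$ we have $T_S\subseteq T_{S_v\cup\{v\}}\subseteq T_{S_v}$, and hence
\begin{equation}\label{step}
E_{N(v)}\psi_S\leq\psi_{S_v\cup\{v\}}\leq c_{S,v}\,\psi_{S_v},\qquad\text{where } c_{S,v}=\exp\big(k\delta(v,S_v)+2k\varepsilon\big).
\end{equation}

As in the Hoeffding decomposition, the operators $Q_v=E_{N(v)}-E_{N[v]}$ are commuting projections. Let $\cL$ be the intersection of their kernels. This linear space is preserved by every $E_W$, and $\Pi=\prod_{v\in V}(1-Q_v)$ maps every function into $\cL$ without changing its integral.

\begin{lemma}\label{domination}
For every $S\subseteq V$ there is $\rho_S\in\cL$ with $\rho_S\geq\psi_S$ and
\[ \int\rho_S\leq3^{n|S|}\exp\big(kM(S)+2k\varepsilon|S|\big). \]
\end{lemma}
\begin{proof}
We use induction on $|S|$, starting from $\rho_\emptyset=1$. Since $Q_v\psi_S=0$ for $v\notin S$,
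\[ \Pi\psi_S=\prod_{v\in S}\big(1-E_{N(v)}+E_{N[v]}\big)\psi_S. \]
Expanding the product writes $\psi_S-\Pi\psi_S$ as a sum of $3^{|S|}-1$ terms $\pm E_W\psi_S$. For each term we can choose $v\in S$ with $N(v)\subseteq W$. By \eqref{step} and the induction hypothesis,
\[ \pm E_W\psi_S\leq E_WE_{N(v)}\psi_S\leq c_{S,v}\,E_W\rho_{S_v}. \]
Let $\rho_S$ be $\Pi\psi_S$ plus the sum of these upper bounds. Then $\rho_S\in\cL$ and $\rho_S\geq\psi_S$. Moreover,
\[ \int\rho_S\leq1+(3^n-1)\max_{v\in S}\,c_{S,v}\int\rho_{S_v}. \]
The claimed bound follows from \eqref{recursion}, $|S_v|\leq|S|-1$ and $M(S)\geq0$.
\end{proof}

Let $X$ have the density $\rho_V/\int\rho_V$. The equation $Q_v\rho_V=0$ says that the density of $X_{V\setminus N(v)}$ does not depend on the coordinate $v$. So $X_v$ has law $\mu_v^{\otimes k}$ and is independent of $X_{V\setminus N[v]}$. Thus $G$ is a dependency graph for $X$, and each $X_{V_i}$ has the same law as under $\lambda$.

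Let $Y_i$ be the indicator of $\{X\in T_{V_i}\}$, which is a function of $X_{V_i}$. Since $\int g_{V_i}=1$, we have $\E[Y_i]=\lambda(T_{V_i})\leq\exp(-kD(V_i)+k\varepsilon)$, and so
\[ \prod_i\|Y_i\|_{1/w_i}\leq\exp\Big(-k\sum_iw_iD(V_i)+kn\varepsilon\Big). \]
On the other hand, for large $k$,
\[ \E\left[\prod_iY_i\right]\geq\Prob[X\in T_V]\geq\frac{\int\psi_V}{\int\rho_V}\geq\frac12\,3^{-n^2}\exp\big(-kM(V)-2kn\varepsilon\big). \]
By \eqref{gap}, these indicators violate \eqref{holder} once $k$ is large. This completes the proof of Theorem \ref{main}. \qed

\section{Proofs - applications}\label{proofappl}

\subsection{Proof of Theorem \ref{weak}}

Form a graph whose vertices are the pairs $(e,v)$ with $v\in e\in\cE$, and join distinct pairs $(e,v)$ and $(e',u)$ when $u\in N[v]$. This is a dependency graph for the variables $X_{(e,v)}=X_v$. The pairs with a given $e$ form an independent set, which we take as a block. By Theorem \ref{main}, it is enough to order the pairs at random so that each block has a non-random order and each $(e,v)$ is free with probability at least $\phi(e)/\kappa$.

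Let $\tau_e$, $e\in\cE$, be independent exponential random variables with rates $\phi(e)$.

(i) Let $G$ be the incomparability graph of the partial order $<$. Independently of the $\tau_e$, choose a random independent set $J$ that contains each vertex with probability at least $1/\chi^*(G)$. It is a chain $c_1<\cdots<c_j$. We use a standard linear extension from dimension theory (see \cite{Trotter}). Give $u\in V$ the rank $\min\{l:u\leq c_l\}$, or $j+1$ if there is no such $l$. Sort $V$ by rank, breaking ties by a fixed linear extension of $<$.

The result extends $<$. Every $e$ is a chain, so its order is non-random. Every vertex before $c_l$ is below $c_l$, and so is not adjacent to it. Now sort the pairs $(e,v)$ by $v$ and then by $\tau_e$. The pair $(e,v)$ is free if $v\in J$ and $\tau_e$ is the smallest value among the edges through $v$. This has probability at least $\phi(e)/\chi^*(G)$.

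(ii) Sort the pairs by $\tau_e$ and then by a fixed order of $V$. The pair $(e,v)$ is free if $\tau_e$ is the smallest value among the edges that meet $N[v]$. Their total rate is at most $\Delta+1$, so this has probability at least $\phi(e)/(\Delta+1)$.

(iii) Order $V$ so that the set $B_v$ of earlier neighbours of each $v$ has size at most $d$. Put $s=\ln(1+1/d)$ and call $e$ \emph{early} if $\tau_e\leq s$. List the pairs with early $e$ before all the others. Within each of the two groups, sort by $v$ and then by $\tau_e$. Every block inherits the fixed order of $V$.

The pair $(e,v)$ is free provided that $e$ is early, $\tau_e$ is the smallest value among the edges through $v$, and no edge meeting $B_v$ is early. The edges through $v$ have total rate at most $1$, and those meeting $B_v$ have total rate at most $d$. The two families are disjoint, because the edges are independent sets. So the probability is at least
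\[ \exp(-ds)\int_0^s\phi(e)\exp(-x)\,dx=\left(\frac d{d+1}\right)^d\frac{\phi(e)}{d+1}=\frac{\phi(e)}{\gamma_d}, \]
as required. \qed

\subsection{Proof of Theorem \ref{lower}}

The construction encodes a generalised shift graph in a graph of small degeneracy. For $d=1$, the averaging step at the end is a known fact about long sequences of events; see Trotter and Winkler \cite{TW}.

\emph{The graph.} Let $L$ be large, $m=(d+1)^L$ and $[m]=\{1,\ldots,m\}$. A \emph{label} is a pair $(a,B)$ with $a\in[m]$, $B\subseteq\{1,\ldots,a-1\}$ and $|B|=d$. The vertices are the sequences
\[ (c;\alpha_1,\ldots,\alpha_j),\qquad j\geq0, \]
where $c\in[m]$ and the $\alpha_l=(a_l,B_l)$ are labels with $a_1\neq c$ and $a_l\in B_{l+1}$ for $1\leq l<j$. There are finitely many, since $a_1<a_2<\cdots$.

The vertex $(c)$, with $j=0$, is called the \emph{hub} $c$ and is placed in the block $V_c$. A sequence with $j\geq1$ is placed in $V_{a_j}$. It is joined to the sequence obtained by deleting $\alpha_j$, and to the hubs in $B_j$. The blocks are independent sets, and sorting by length shows that the graph is $(d+1)$-degenerate.

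For a label $\alpha=(a,B)$, let $S_\alpha\subseteq V_a$ consist of the hub $a$ and all sequences that end in $\alpha$. Note that $|S_\alpha|\geq2$. If $\beta=(b,B')$ is a label with $b\in B$, then
\begin{equation}\label{isolated}
\text{every vertex of $S_\alpha\cup S_\beta$ has a neighbour in $S_\alpha\cup S_\beta$.}
\end{equation}
Indeed, a sequence ending in $\alpha$ is adjacent to the hub $b$, the hub $a$ is adjacent to $(a;\beta)$, and each member of $S_\beta$ is adjacent to its extension by $\alpha$.

\emph{A consequence of admissibility.} Suppose that $(1/p,\ldots,1/p)$ is admissible, and take the random ordering given by Theorem \ref{main}. Call $\alpha$ \emph{good} if the last vertex of $S_\alpha$ is free.

Apply (b) to a vector $Z$ that is constant outside $S_\alpha$ and is, on $S_\alpha$, a uniformly random binary string with even sum. Then $\sum_vH(Z_v)-H(Z)=\ln2$. The term $I(Z_v;Z_{P_v\cap V_a})$ equals $\ln2$ for the last vertex of $S_\alpha$ and vanishes for all other vertices. Hence each label is good with probability at least $1/p$.

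Let $J\subseteq[m]$ be the random set of first coordinates of good labels. In the situation of \eqref{isolated}, the last vertex of $S_\alpha\cup S_\beta$ is not free, so $\alpha$ and $\beta$ are not both good. Therefore
\begin{equation}\label{pattern}
\Prob[a\in J,\ B\cap J=\emptyset]\geq1/p\qquad\text{for every label }(a,B).
\end{equation}

\emph{Averaging.} Independently of $J$, choose intervals $[m]=K_0\supset K_1\supset\cdots\supset K_L$, where $K_{l+1}$ is uniform among the $d+1$ equal consecutive parts of $K_l$. Given $J$, the densities $r_l=|J\cap K_l|/|K_l|$ form a martingale in $[0,1]$. Thus $\sum_l\E[(r_{l+1}-r_l)^2]\leq1$, and we may fix $l$ with $\E|r_{l+1}-r_l|\leq L^{-1/2}$.

Pick one uniform point from each of the $d+1$ parts of $K_l$, independently. Let $a$ be the largest and let $B$ consist of the others. This is a random label independent of $J$. If $x_0,\ldots,x_d$ are the densities of $J$ in the successive parts, then \eqref{pattern} gives
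\[ \frac1p\leq\E\left[x_d\prod_{j<d}(1-x_j)\right]\leq\E\left[r_l(1-r_l)^d+\sum_{j=0}^d|x_j-r_l|\right]\leq\frac1{\gamma_d}+\frac{d+1}{\sqrt L}. \]
Here we used $\max_{0\leq r\leq1}r(1-r)^d=1/\gamma_d$. Since $p<\gamma_d$, this is false for large $L$.

It follows that, for $d\geq2$, the best factor for $d$-degenerate graphs lies between $\gamma_{d-1}>\mathrm e(d-1)$ and $\gamma_d<\mathrm e(d+1)$. \qed

\subsection{Proofs of Theorems \ref{chordal} and \ref{minor}}

The lower bounds use the familiar device of sharing a secret bit by parity.

\begin{lemma}\label{bramble}
Suppose that the edges of $\cH$ are connected in $G$ and touch pairwise. If $\E[\prod_eY_e]\leq\prod_e\|Y_e\|_{1/w(e)}$ for all strongly $(G,\cH)$-correlated variables, then $\sum_ew(e)\leq1$.
\end{lemma}
\begin{proof}
Let $\xi$ be a fair sign. Given $\xi$, choose independently for each $e$ a uniformly random vector of signs $(\xi_{e,v})_{v\in e}$ with product $\xi$. Put $X_v=(\xi_{e,v})_{e\ni v}$.

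Let $A$ and $B$ be sets that do not touch. An edge contained in $A\cup B$ is connected, so it lies in $A$ or in $B$. Since the edges touch, we may assume that all such edges lie in $A$. For any other edge $e$, the signs $\xi_{e,v}$ with $v\in A\cup B$ are independent and fair, and are independent of $\xi$ and of the signs of the remaining edges. The vector $X_B$ consists of signs of this kind only, and none of them occurs in $X_A$. So $X_A$ and $X_B$ are independent, and $G$ is a strong dependency graph.

The indicator of $\{\xi=1\}$ is a function of each $X_e$. Taking it for every $Y_e$ gives $1/2\leq2^{-\sum_ew(e)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{chordal}]
For the necessity of \eqref{clique}, put one common fair sign $\xi$ on all vertices of $Q$ and constants elsewhere. Let $Y_e$ be the indicator of $\{\xi=1\}$ if $e$ meets $Q$, and $Y_e=1$ otherwise.

Sufficiency does not need Theorem \ref{main}. We adapt Finner's induction \cite{Finner}; for forests, the same order of exposure is used by Zhang \cite{Zhang} to prove bounded difference inequalities. By Lemma \ref{finite}, let the $X_v$ take finitely many values. We prove the form \eqref{power} by induction on $|V|$, allowing empty and repeated edges. The case $V=\emptyset$ is trivial.

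Choose $v$ such that $N[v]$ is a clique. If $A,B\subseteq V\setminus\{v\}$ do not touch, then $N(v)$ misses one of them, say $B$, and $X_B$ is independent of $X_{A\cup\{v\}}$. Hence, conditionally on $X_v$, the chordal graph $G-v$ is a strong dependency graph for the remaining variables. The sets $e\setminus\{v\}$ satisfy \eqref{clique} in $G-v$, so
\[ \E\left[\prod_eY_e^{w(e)}\,\Big|\,X_v\right]\leq\prod_e\{\E[Y_e\mid X_v]\}^{w(e)}. \]
If $e$ misses $N[v]$, then $\E[Y_e\mid X_v]=\E[Y_e]$. The other edges have total weight at most $1$. Taking expectations and applying H\"older's inequality to their factors completes the induction.

A strong dependency graph remains one when edges are added. In a chordal supergraph of $G$ with cliques of size at most $\mathrm{tw}(G)+1$, the weights $w=\phi/(\mathrm{tw}(G)+1)$ satisfy \eqref{clique}. This proves the second statement.

Finally, by the grid theorem of Robertson and Seymour \cite{RS}, a class of unbounded treewidth contains, for each $r\geq2$, a graph with the $r\times r$ grid as a minor. Let $e_j$ be the union of the branch sets in row $j$ and column $j$. These $r$ sets are connected and touch pairwise, and $\phi\equiv1/2$ is a fractional matching. Lemma \ref{bramble} gives $\kappa\geq r/2$.
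\end{proof}

\begin{proof}[Proof of Theorem \ref{minor}]
The lower bound is Lemma \ref{bramble}, applied to $h(G)$ disjoint, connected, pairwise touching sets.

For the upper bound, let the edges of $\cH$ be disjoint. Delete the vertices that lie in no edge, and contract each component $K$ of each $G[e]$ to a vertex carrying the variable $X_K$. Since $G$ is strong, the resulting minor $G'$ is a dependency graph for these variables. The edges of $\cH$ have become disjoint independent sets of $G'$. If $G'$ is $d$-degenerate, then Theorem \ref{weak}(iii) with $\phi\equiv1$ gives the exponent $\gamma_d<\mathrm e(d+1)$.

Kostochka \cite{Kostochka} and Thomason \cite{Thomason} proved that a graph with Hadwiger number at most $h$ has a vertex of degree $O(h\sqrt{\ln(h+1)})$. Applied to all subgraphs of $G'$, this gives the required bound on $d$. If $G$ is planar, then so is $G'$, and we may take $d=5$.
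\end{proof}

\subsection{Proof of Proposition \ref{tail}}

The first bound is \eqref{kappa} for the indicators of the events $\{Y_e=0\}$. For the second, let $s>0$ and apply \eqref{kappa} to the variables $\exp(s\phi(e)(Y_e-\E[Y_e])/\kappa)$. Hoeffding's lemma gives
\[ \E\left[\exp\Big(\frac s\kappa\sum_e\phi(e)(Y_e-\E[Y_e])\Big)\right]\leq\prod_e\big\{\E[\exp(s(Y_e-\E[Y_e]))]\big\}^{\phi(e)/\kappa}\leq\exp\Big(\frac{s^2\Phi}{8\kappa}\Big). \]
Markov's inequality with $s=4\varepsilon$ finishes the proof. \qed

\section{Remarks}\label{remarks}

Condition (b) of Theorem \ref{main} is a linear information inequality in $|V_i|$ variables, and we give no procedure for deciding it for large blocks. Our upper bounds avoid it by fixing the order within each block, and Theorem \ref{lower} uses only its simplest instances.

The necessity part of Theorem \ref{main} concerns dependency graphs in the sense of \cite{PRW}. Its counterexamples need not have $G$ as a strong dependency graph. For the strong notion we have determined all valid exponents only when $G$ is chordal.

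Two quantitative gaps remain. We do not know where between $\gamma_{d-1}$ and $\gamma_d$ the best factor for $d$-degenerate graphs lies, nor whether the factor $\sqrt{\ln(h(G)+1)}$ in Theorem \ref{minor} is needed.

\end{document}
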